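# A Curse of Dimensionality in Learning the Number and Centers of K-Means Clusters from Few Loss Evaluations per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-binary simultaneous perturbation stochastic approximation (MB-SPSA) selects and fits a model from values of a penalized loss, using two evaluations per iteration in any dimension. We study how accurately any method with this kind of access can solve penalized $K$-means. Suppose that $n$ independent observations have a bounded density with bounded support in $\mathbb R^d$, that the number of clusters has a fixed upper bound of at least two, and that each observation enters at most $q<d$ loss evaluations. When the bounds on the density and support are large enough, the minimax excess loss has order $n^{-\min\{1/2,\,2/(d-q+1)\}}$, up to a logarithmic factor if $d-q\ge3$. With direct access to the data, the exponent is $1/2$ in every dimension. Our lower bound allows arbitrary adaptive batches. For a fixed positive penalty, it holds even if only the number of clusters is requested. In contrast, for Gaussian mixtures over a compact parameter set with nonsingular covariances, one evaluation per observation gives the rate $n^{-1/2}$.

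**Keywords** Clustering · Minimax lower bound · Mini-batch learning · Mixed-binary optimization · Tomography

## 1 Introduction

Large biomedical data sets are often clustered before anyone knows how many groups they contain. Wang, Xie and Xu [1] proposed to learn the number of groups together with their parameters. They attach a binary switch to each component and minimize a penalized loss by MB-SPSA, an extension of Spall's method [2]. An iteration needs only two loss values, which may be computed on a mini-batch. Their convergence theorem is local, whereas model selection compares the global optima of different models. We ask what global guarantee any method could offer with the same access to the data.

When the data can be read directly, the answer is known. The worst-case excess loss of $K$-means has order $n^{-1/2}$ [3], and for bounded data the upper bound does not depend on the dimension [4].

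In other problems, seeing two numbers per observation leaves the exponent of $n$ unchanged. Duchi et al. [5] showed that two function values per sample suffice for the rate $n^{-1/2}$ in stochastic convex optimization. For the leading principal component, two adaptive linear measurements per observation cost a factor polynomial in the dimension [6]. Dimension-dependent exponents do occur in the noisy optimization of a general smooth function [7], but that class is much larger than the class of $K$-means objectives. Query bounds for clustering have been obtained for other oracles, such as same-cluster queries [8] and kernel entries [9]. For mini-batch loss values, we know of no earlier lower bound beyond the $n^{-1/2}$ inherited from full data.

In this paper, we find the exact exponent for bounded densities with bounded support in $\mathbb R^d$, when the number of clusters is bounded and each observation enters at most $q<d$ evaluations. There are three results: (i) for large enough density and support bounds, no procedure improves on $n^{-\min\{1/2,\,2/(d-q+1)\}}$; (ii) for a fixed positive penalty, the same bound applies to choosing the number of clusters alone; (iii) a non-adaptive procedure attains the bound up to a logarithmic factor. In particular, the usual exponent $1/2$ requires $q\ge d-3$.

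The lower bound starts from a distribution for which an open set of hyperplanes all give optimal two-cluster splits. We then hide a small improvement near one of them. Hiding an improvement in a flat objective is familiar from bandit problems [10], and hidden directions are standard in statistical query lower bounds [11]. Our flat objective is built from Student's $t_2$ distribution [12] using multiply monotone functions [13]. The upper bound uses filtered back-projection, the classical method of tomography; see [14] for statistical rates in that field.

Section 2 gives the setting, the estimator and the main theorems. Section 3 applies them to MB-SPSA and to Gaussian mixtures, and Sect. 4 concludes. The proofs are in the appendices.

## 2 Methods

### 2.1 Background on Penalized K-Means

Let $\theta=(z_{1:\overline K},\mu_{1:\overline K})$, where the $z_k\in\{0,1\}$ are not all zero and $\mu_k\in\mathbb R^d$. Write

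$$K(\theta)=\sum_k z_k,\qquad \ell(y;\theta)=\min_{k:z_k=1}\|y-\mu_k\|^2 .$$

After division by $n$, objective (6) of [1] becomes

$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\ell(y_i;\theta)+\lambda K(\theta),\tag{1}$$

where $\lambda\ge0$ now denotes the penalty per observation. For a distribution $P$, define the population loss and the excess loss by

$$L_P(\theta)=\mathbb E_P\,\ell(y;\theta)+\lambda K(\theta),\qquad \mathcal E_P(\theta)=L_P(\theta)-\inf_{\theta'}L_P(\theta').$$

Let $\mathcal P(\rho,B)$ be the set of distributions supported in $\{\|y\|\le\rho\}$ with density at most $B$. Let $\Theta_\rho$ be the set of parameters whose centers lie in that ball. Projecting the centers onto the ball does not increase the loss at any point of the ball.

### 2.2 Mini-Batch Learning from Loss Values

An *evaluation* specifies a batch $I\subset\{1,\dots,n\}$ and a parameter $\theta$, and returns the exact value of $\sum_{i\in I}\ell(y_i;\theta)$. This is equivalent to returning the mini-batch version of (1).

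A *procedure* chooses each evaluation as a measurable function of the earlier answers and a random seed. It has no other access to the data. Its computation and memory are unrestricted, and it may place centers anywhere in $\mathbb R^d$. We limit only the number $q$ of evaluations that any one observation may enter. Throughout,

$$m=d-q,\qquad \alpha=\min\Big\{\frac12,\frac{2}{m+1}\Big\}.$$

### 2.3 A Back-Projection Estimator

The loss at a single distant center is nearly a linear function of the observation. Hence $q$ evaluations nearly reveal a $q$-dimensional projection, and random projections can be used to estimate the losses of all models at once.

Write $\mathcal Fg(\xi)=\int g(y)e^{-\mathrm i\langle\xi,y\rangle}dy$. Fix a smooth compactly supported function $\zeta$ equal to one on $\{\|y\|\le\rho\}$, and put $g_\theta=\zeta\,\ell(\cdot;\theta)$. Fix a smooth radial function $\beta$ equal to one for $\|\xi\|\le1$ and zero for $\|\xi\|\ge2$. For a $q$-dimensional subspace $V$ and $x\in V$, define

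$$\psi_\theta(V,x)=\frac{c_{d,q}}{(2\pi)^d}\int_V\mathcal Fg_\theta(\xi)\,\beta(2^{-J}\xi)\,\|\xi\|^m e^{\mathrm i\langle\xi,x\rangle}d\xi,\qquad c_{d,q}=\frac{|\mathbb S^{d-1}|}{|\mathbb S^{q-1}|}.\tag{2}$$

This quantity is real. If $m\le3$, let $J$ be the smallest integer with $2^{-J}\le n^{-1/4}$. If $m\ge4$, let it be the smallest with $2^{-J}\le(\log n/n)^{1/(m+1)}$.

**Algorithm 1** Back-projection of loss values

1. Set $\Lambda=n^{d+2}$.
2. For each $i$, independently draw a uniform orthonormal frame $e_{i1},\dots,e_{iq}$, with span $V_i$.
3. For $a=1,\dots,q$, evaluate the loss on the batch $\{i\}$ at the single center $-\Lambda e_{ia}$. Call the answer $\ell_{ia}$.
4. Set $\tilde x_i=\sum_a(2\Lambda)^{-1}(\ell_{ia}-\Lambda^2)e_{ia}$.
5. Return a minimizer $\hat\theta$ over $\Theta_\rho$ of $\hat L(\theta)=n^{-1}\sum_i\psi_\theta(V_i,\tilde x_i)+\lambda K(\theta)$.

### 2.4 Theoretical Results

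**Assumption 1** *(Data)* The observations are independent with common law $P\in\mathcal P(\rho,B)$.

**Assumption 2** *(Access)* Each observation enters at most $q$ evaluations, where $1\le q<d$.

**Assumption 3** *(Model size)* All evaluated and returned models have between $1$ and $\overline K$ active centers, where $\overline K\ge2$.

**Theorem 1** *There are $\rho_0,B_0,c>0$, depending only on $d$ and $\overline K$, with the following property. Let $\rho\ge\rho_0$, $B\ge B_0$ and $\lambda\in[0,1]$. Under Assumptions 1–3, for every $n$ and every procedure there is a $P\in\mathcal P(\rho,B)$ such that*

$$\Pr\{\mathcal E_P(\hat\theta)\ge c\,n^{-\alpha}\}\ge1/2 .$$

The next theorem shows that the difficulty remains if the best centers are supplied for free once their number has been chosen.

**Theorem 2** *Let $\lambda>0$. There are $\rho_0,B_0,c>0$, depending only on $d$ and $\lambda$, with the following property. Let $\rho\ge\rho_0$ and $B\ge B_0$. Under Assumptions 1–3, for every $n$ and every procedure returning a number of clusters $\hat K$, there is a $P\in\mathcal P(\rho,B)$ such that*

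$$\Pr\Big\{\inf_{\theta:K(\theta)=\hat K}\mathcal E_P(\theta)\ge c\,(\overline K^{\,q}n)^{-\alpha}\Big\}\ge3/8 .$$

**Theorem 3** *Let $\lambda\ge0$ and $n\ge3$. Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E_P(\hat\theta)\le C\begin{cases}n^{-1/2},&m\le2,\\ n^{-1/2}(\log n)^{3/2},&m=3,\\ (\log n/n)^{2/(m+1)},&m\ge4,\end{cases}$$

*where $C$ depends only on $d,\overline K,\rho$ and $B$.*

*Proof* Appendix 1 proves Theorems 1 and 2, and Appendix 2 proves Theorem 3. □

**Remark 1** Theorem 1 is uniform in $\lambda\in[0,1]$. It therefore covers ordinary $K$-means and penalties of order $\log n/n$. Theorem 2 shows that, for a fixed positive penalty, allowing $\overline K$ to grow like $n^{o(1)}$ does not improve the exponent.

**Remark 2** These are worst-case statements about information, for fixed $d$. The hard distributions have many nearly optimal partitions, so the lower bounds say nothing about data with one clearly best clustering. We also make no claim that step 5 of Algorithm 1 is computationally efficient.

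## 3 Applying the Results to Statistical Models

### 3.1 K-Means Clustering

One pass of MB-SPSA through disjoint mini-batches uses each observation at most twice. The best worst-case accuracy of any procedure with $q=2$ is as follows.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=3,4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=5$ | $n^{-1/2}$ | $n^{-1/2}(\log n)^{3/2}$ |
| $d\ge6$ | $n^{-2/(d-1)}$ | $(\log n/n)^{2/(d-1)}$ |

Each further pass raises $q$ by at most two. Thus the rate $n^{-1/2}$ requires at least $(d-3)/2$ passes, whatever the gain sequences, perturbations and batch sizes. The obstruction also applies to the empirical objective (1).

**Corollary 1** *Let $1\le q\le d-4$ and $\lambda\in[0,1]$, and take $\rho_0,c$ from Theorem 1. For all large $n$ and every procedure satisfying Assumptions 2 and 3, there is a data set in $\{\|y\|\le\rho_0\}$ on which, with probability at least $1/3$,*

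$$\mathcal L_n(\hat\theta)-\min_\theta\mathcal L_n(\theta)\ge\tfrac c2\,n^{-2/(d-q+1)}.$$

*Proof* See Appendix 2. □

**Remark 3** The limit per observation is essential. By Theorem 3, making $d-1$ evaluations on each of $\lfloor2n/d\rfloor$ observations gives the rate $n^{-1/2}$. For $d\ge6$, this is polynomially better than any use of two evaluations on each of $n$ observations, although the total budget is no larger. If batches are sampled with replacement, as in [1], and only $T=o(\sqrt n)$ indices are drawn, then no index repeats with probability tending to one. The lower bounds then apply with $q=2$ and $T$ in place of $n$, up to an $o(1)$ change in the probabilities.

### 3.2 Gaussian Mixture Models

Now let $\ell(y;\theta)$ be $-2$ times the log-density of the Gaussian mixture formed by the active components, as in objective (7) of [1]. Define $L_P$ and evaluations using this loss.

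**Theorem 4** *Let $d\ge2$, and let $\Theta$ be a compact set of parameters with nonsingular covariance matrices. Under Assumption 1, if evaluations outside $\Theta$ are allowed, there is a procedure using one evaluation per observation such that*

$$\mathbb E\,L_P(\hat\theta)-\min_{\Theta}L_P\le Cn^{-1/2},$$

*where $C$ depends only on $d,\Theta,\rho$ and $B$.*

*Proof* See Appendix 2. □

The mixture loss is also nonconvex, but it is smooth. The slower rate for $K$-means comes from the kink of its loss along cluster boundaries.

## 4 Conclusion

We determined the minimax exponent for penalized $K$-means with bounded densities of bounded support, when each observation enters at most $q<d$ loss evaluations. The exponent falls below $1/2$ exactly when $d-q\ge4$. Consequently, with a fixed number of passes, the local guarantee for MB-SPSA cannot be upgraded to a global worst-case rate whose exponent is independent of the dimension.

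A logarithmic gap remains when $d-q\ge3$. It would also be useful to find the exponent without a density bound, or when every batch must contain many observations. Our lower bounds hold in both settings, but our upper bound does not cover them.

## Appendix 1: Proofs of Theorems 1 and 2

### A distribution with many optimal splits

**Lemma 1** *There is a continuous, compactly supported, rotation-invariant density $p_*$ on $\mathbb R^d$, positive on the closed unit ball, such that for $Y\sim p_*$, every unit vector $w$ and every $b\in\mathbb R$,*

$$\mathbb E|\langle w,Y\rangle-b|\le\sqrt{1+b^2},$$

*with equality when $|b|\le1$.*

*Proof* A scaled multivariate $t_2$ law gives equality for all $b$. We modify its tail. For $t\ge0$, let

$$G(t)=\sqrt{1+t^2}-t,\qquad D=-\frac1{2\pi t}\frac{d}{dt}.$$

Then $G''(t)=(1+t^2)^{-3/2}$, and $D^dG''$ is a positive multiple of $(1+t^2)^{-3/2-d}$.

Call $F$ *$j$-alternating* on an interval if $(-1)^iF^{(i)}\ge0$ there for $0\le i\le j$. By Leibniz's rule, products of $j$-alternating functions are $j$-alternating. In particular, $D$ maps $j$-alternating functions to $(j-1)$-alternating functions. Termwise differentiation of the expansion $G(t)=1/(2t)-1/(8t^3)+\cdots$ shows that $G$ is $(d+2)$-alternating on $[R,\infty)$ for some $R\ge2$.

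Choose a smooth $\vartheta\ge0$ that vanishes on $[0,R]$ and equals $t$ for $t\ge2R$. Set

$$G_\epsilon=G\cdot(1-\epsilon\vartheta)_+^{d+3},\qquad f_*=G_\epsilon''/2.$$

The function $G_\epsilon$ is $C^{d+2}$ and compactly supported. It is at most $G$ and equals $G$ on $[0,R]$. For small $\epsilon>0$, continuity gives $D^df_*>0$ on $[0,2R]$. On $[2R,\infty)$, both factors of $G_\epsilon$ are $(d+2)$-alternating, so $D^df_*\ge0$ there.

For compactly supported $F$, polar coordinates give

$$\int_{\mathbb R^2}(DF)\big(\sqrt{r^2+\|x\|^2}\big)\,dx=F(r).$$

Applying this $d$ times shows that the nonnegative function $(D^df_*)(\|x\|)$ on $\mathbb R^{2d+1}$ has one-dimensional marginal $f_*(|t|)$. Its total mass is $-G_\epsilon'(0)=1$. Let $p_*$ be its marginal on $\mathbb R^d$. This density has the stated regularity and positivity. For $b\ge0$,

$$\mathbb E|\langle w,Y\rangle-b|=b+\int_b^\infty(t-b)G_\epsilon''(t)\,dt=b+G_\epsilon(b).$$

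Negative $b$ follows by symmetry. □

For $s\ge1$, let $p_s(y)=s^{-d}p_*(y/s)$ and $v_s=\int\|y\|^2p_s$. Define

$$f_\theta(y)=\|y\|^2-\ell(y;\theta)=\max_{k:z_k=1}\big(2\langle y,\mu_k\rangle-\|\mu_k\|^2\big).$$

**Lemma 2** *Under $p_s$, any $K$ centers have expected unpenalized loss at least $v_s-(K-1)s^2$. Equality holds for one center at the origin. It also holds for the two centers*

$$\mu_\pm=\big(b\pm\sqrt{s^2+b^2}\big)w,\qquad\|w\|=1,\quad|b|\le s.$$

*Proof* Let $Q$ be a set of probability $a>0$. For every unit $w$ and real $b$, Lemma 1 gives

$$\mathbb E[\langle w,Y\rangle1_Q]\le ab+\mathbb E(\langle w,Y\rangle-b)_+\le ab+\tfrac12\big(\sqrt{s^2+b^2}-b\big).$$

The infimum over $b$ is $s\sqrt{a(1-a)}$. Hence, for any center $\mu$,

$$\mathbb E[\|Y-\mu\|^21_Q]\ge\mathbb E[\|Y\|^21_Q]-\frac{\|\mathbb E[Y1_Q]\|^2}{a}\ge\mathbb E[\|Y\|^21_Q]-s^2(1-a).$$

Summing over the Voronoi cells of positive probability proves the bound. The case of one center is immediate. For the centers $\mu_\pm$,

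$$f_\theta(y)=2b\langle w,y\rangle-(s^2+2b^2)+2\sqrt{s^2+b^2}\,|\langle w,y\rangle-b|,\tag{3}$$

which has expectation $s^2$ by Lemma 1. □

### Hiding a better split

Let $U$ be the closed unit ball. Fix a smooth $\chi\ge0$ supported in $U$ and equal to one for $\|y\|\le3/4$. Fix a real even Schwartz function $A$ on $\mathbb R$ with $A(0)=1$, whose Fourier transform is supported in $\{1\le|\omega|\le2\}$.

Draw $w$ uniformly from the unit sphere and $b$ independently and uniformly from $[-1/2,1/2]$. For $\eta,h\in(0,1]$, define

$$\sigma_{w,b}(y)=\eta h^2\,\Delta\Big[\chi(y)A\Big(\frac{\langle w,y\rangle-b}{h}\Big)\Big],\tag{4}$$

where $\Delta$ is the Laplacian. This function is supported in $U$, is bounded by $C\eta$, and integrates to zero against affine functions.

Let $p_0$ be a bounded density with $p_0\ge\kappa>0$ on $U$. We always take $\eta$ small enough, in terms of $d$ and $\kappa$, that $|\sigma_{w,b}|\le p_0/2$. Then $p_{w,b}=p_0+\sigma_{w,b}$ is a density with the same mean and support as $p_0$, and it is at most $3p_0/2$.

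The distributional Laplacian of $|\langle w,y\rangle-b|$ is twice the surface measure on the hyperplane $\langle w,y\rangle=b$. The integral of $\chi$ over this hyperplane is at least some $c_0=c_0(d)>0$. Since $s\ge1$, any $f_\theta$ that agrees with (3) on $U$ satisfies

$$\int f_\theta\,\sigma_{w,b}\ge2\delta,\qquad\text{where }\ \delta=2c_0\eta h^2.\tag{5}$$

Let $\mathbb P_0$ and $\mathbb P_{w,b}$ be the laws of a procedure's output under $p_0$ and $p_{w,b}$.

**Lemma 3** *Under Assumptions 2 and 3,*

$$\mathbb E_{w,b}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{w,b})\le C\,\overline K^{\,q}n\,\eta^2h^{m+1},$$

*where $C$ depends only on $d$ and $\kappa$.*

*Proof* **Step 1: a stronger oracle.** By data processing, we may reveal more information and bound the divergence between the full transcripts. Condition on the seed. Split each batch evaluation into evaluations on single observations, and add evaluations so that each observation is used exactly $q$ times.

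For each observation $y$, maintain a set $S$ containing it, initially $\mathbb R^d$. At an evaluation, reveal the index $k$ of the nearest active center, with ties broken by index, and a number $t$ defined as follows.

- At the first evaluation, $t=\|y-\mu_k\|$.
- At later evaluations, $S$ is a sphere. Let $t$ be the geodesic distance in $S$ from $y$ to a point of $S$ nearest to $\mu_k$, chosen by a fixed measurable rule.

In both cases $(k,t)$ determines the loss. Replace $S$ by the corresponding level set of $t$, which is almost surely a sphere of one lower dimension. Let $\Gamma$ be the intersection of the current $S$ with all Voronoi cells revealed for $y$. After $q$ evaluations, $\Gamma$ lies in an $m$-dimensional sphere.

Write $Z_p(\Gamma)=\int_\Gamma p\,d\mathcal H$, where $\mathcal H$ is the volume measure of $S$. The gradient of $t$ along $S$ has length one almost everywhere. By the coarea formula and induction, given the past, the observations are independent with laws proportional to $p\,\mathcal H$ on their sets $\Gamma$. An answer $(k,t)$ that changes $\Gamma$ to $\Gamma'$ has conditional density $Z_p(\Gamma')/Z_p(\Gamma)$ with respect to counting measure times Lebesgue measure.

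These ratios telescope, so the transcript has density $\prod_iZ_p(\Gamma_i)$, where the $\Gamma_i$ are the final sets. Put $u_i=Z_{\sigma_{w,b}}(\Gamma_i)/Z_{p_0}(\Gamma_i)$. Since $|u_i|\le1/2$,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{w,b})\le\sum_i\mathbb E_0[-\log(1+u_i)]\le\sum_i\mathbb E_0[-u_i+u_i^2].\tag{6}$$

**Step 2: one piece of a sphere.** We claim that every Borel subset $\Gamma$ of an $m$-dimensional sphere $S$ satisfies

$$\mathbb E_{w,b}\,Z_{\sigma_{w,b}}(\Gamma)^2\le C\eta^2h^{m+1}\,\mathcal H(\Gamma\cap U).\tag{7}$$

Expanding (4) gives $d+2$ terms of the form $\gamma(y)F((\langle w,y\rangle-b)/h)$, with coefficients independent of $y$ and bounded by $2\eta$. Here $F\in\{A,A',A''\}$ and $\gamma\in\{\chi,\partial_1\chi,\dots,\partial_d\chi,\Delta\chi\}$. Consider one term, and let $\nu$ be the signed measure $\gamma\,\mathcal H$ restricted to $\Gamma$. Plancherel's identity in $b$, followed by polar coordinates, gives

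$$\begin{aligned}
\mathbb E_{w,b}\Big|\int F\Big(\frac{\langle w,y\rangle-b}{h}\Big)d\nu(y)\Big|^2
&\le Ch^2\,\mathbb E_w\int_{1/h\le|\omega|\le2/h}|\mathcal F\nu(\omega w)|^2d\omega\\
&\le Ch^{d+1}\int_{\mathbb R^d}|\mathcal F\nu(\xi)|^2e^{-h^2\|\xi\|^2/2}d\xi\\
&=C'h\iint e^{-\|y-y'\|^2/(2h^2)}d\nu(y)\,d\nu(y').
\end{aligned}$$

The part of $S$ within distance $r$ of any of its points has volume at most $Cr^m$, whatever the radius of $S$. Hence the inner integral is at most $Ch^m$ in absolute value. The total variation of $\nu$ is at most $C\mathcal H(\Gamma\cap U)$, which proves (7).

**Step 3: summing over answers.** Fix $i$ and condition on all the other observations. Each parameter evaluated on $y_i$ is now a function of the earlier answers about $y_i$ alone. Its answer sequence $\mathbf a=(k_1,t_1,\dots,k_q,t_q)$ therefore has density $Z_{p_0}(\Gamma(\mathbf a))$. By the same coarea decomposition, the conditional mean of $u_i$ is $\int\sigma_{w,b}=0$.

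By (7) and the bound $Z_{p_0}(\Gamma)\ge\kappa\mathcal H(\Gamma\cap U)$, the conditional second moment, averaged over $(w,b)$, is

$$\int\frac{\mathbb E_{w,b}Z_{\sigma_{w,b}}(\Gamma(\mathbf a))^2}{Z_{p_0}(\Gamma(\mathbf a))}\,d\mathbf a\le C\eta^2h^{m+1}\int1\{\Gamma(\mathbf a)\cap U\ne\emptyset\}\,d\mathbf a,$$

with the convention $0/0=0$. Geodesic distance on a sphere is at most $\pi/2$ times Euclidean distance. So at each step, and for each $k$, the values of $t$ on $S\cap U$ lie in an interval of length at most $\pi$. The last integral is therefore at most $(\pi\overline K)^q$. Substitution in (6) completes the proof. □

Put $N=\overline K^{\,q}n$. For constants $\eta_1,h_1\in(0,1]$, choose

$$(\eta,h)=\begin{cases}(\eta_1N^{-1/2},\ h_1),&m\le2,\\(\eta_1,\ h_1N^{-1/(m+1)}),&m\ge3.\end{cases}$$

Then $\delta=2c_0\eta_1h_1^2N^{-\alpha}$, and the bound in Lemma 3 is at most $C\eta_1^2$. For $\eta_1$ small enough in terms of $d$ and $\kappa$, Pinsker's and Jensen's inequalities give

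$$\mathbb E_{w,b}\,\mathrm{TV}(\mathbb P_0,\mathbb P_{w,b})\le1/4.\tag{8}$$

### Proof of Theorem 1

Set $r=\overline K-1$ and $s^2=\overline K$. Let $p_0$ be the equal mixture of $r$ translates of $p_s$, centered at $a_1=0,a_2,\dots,a_r$. We take these points sufficiently far apart, in terms of $d$ and $\overline K$. Choose $\rho_0,B_0$ so that $p_0$ and all its perturbations belong to $\mathcal P(\rho_0,B_0)$.

Let $\theta_{w,b}$ have the $\overline K$ centers $\mu_+,\mu_-,a_2,\dots,a_r$. On $U$, its nearest center is one of $\mu_\pm$, so (5) applies. By Lemma 2,

$$L_{p_0}(\theta_{w,b})\le v_s-s^2/r+\lambda\overline K.$$

We first show that $\theta_{w,b}$ minimizes $L_{p_0}$. It suffices to consider competitors $\theta$ with $L_{p_0}(\theta)\le v_s+\overline K$. The support of each mixture component then has a point within $\sqrt{r(v_s+\overline K)}$ of an active center. Since the supports are bounded and far apart, no center serves two components. Let $K'\le K(\theta)$ be the number of centers that serve some component. Applying Lemma 2 to each component gives

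$$L_{p_0}(\theta)\ge v_s-\frac{s^2}{r}(K'-r)+\lambda K'.$$

The right side is nonincreasing in $K'$, because $s^2/r\ge1\ge\lambda$. Its value at $K'=\overline K$ proves the claim.

By this optimality and (5), every $\theta$ satisfies

$$\mathcal E_{p_{w,b}}(\theta)\ge\int(f_{\theta_{w,b}}-f_\theta)\,\sigma_{w,b}\ge2\delta-\int f_\theta\,\sigma_{w,b}.\tag{9}$$

By projection, we may assume that the output lies in $\Theta_{\rho_0}$. For $\theta$ in this set, $f_\theta$ is convex and $2\rho_0$-Lipschitz. Thus $\Delta f_\theta$ is a nonnegative measure, and

$$\int\chi\,d(\Delta f_\theta)=-\int\langle\nabla\chi,\nabla f_\theta\rangle\le C.$$

Integrating by parts in (4) and then averaging over $b$ yields

$$\mathbb E_{w,b}\Big|\int f_\theta\,\sigma_{w,b}\Big|\le\eta h^2\cdot h\|A\|_1\int\chi\,d(\Delta f_\theta)\le C\eta h^3.$$

This is at most $\delta/4$ if $h_1$ is small enough. By (9) and Markov's inequality, each fixed $\theta\in\Theta_{\rho_0}$ has excess loss below $\delta$ with probability at most $1/4$ over $(w,b)$. Since $\mathbb P_0$ does not depend on $(w,b)$, (8) gives

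$$\mathbb E_{w,b}\,\mathbb P_{w,b}\{\mathcal E_{p_{w,b}}(\hat\theta)<\delta\}\le\tfrac14+\tfrac14.$$

Some pair $(w,b)$ therefore gives the required distribution. □

### Proof of Theorem 2

Rescaling the data and centers reduces the problem to $\lambda=2$. For $s^2\in[1,2]$, the densities $p_s$ have a common bounded support, a common upper bound, and a common lower bound $\kappa>0$ on $U$. Take $h_1=1$, and choose $\eta_1$ so that (8) holds for this $\kappa$ and $\delta\le1$. Let $p_0=p_s$ with $s^2=2-\delta$.

Under $p_0$, the best one-center model has loss $v_s+2$. By Lemma 2, a model with $K\ge2$ centers has loss at least

$$v_s-(K-1)s^2+2K=v_s+2+(K-1)\delta.$$

So every such model has excess loss at least $\delta$.

The density $p_{w,b}$ has mean zero. If $v'$ is its second moment, its best one-center model has loss $v'+2$. By Lemma 2 and (5), the centers $\mu_\pm$ have loss at most

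$$v'-s^2-2\delta+4=v'+2-\delta.$$

So under $p_{w,b}$, every one-center model has excess loss at least $\delta$.

By (8), some pair $(w,b)$ satisfies $\mathbb P_0(\hat K\ge2)+\mathbb P_{w,b}(\hat K=1)\ge3/4$. One of these two probabilities is at least $3/8$. □

## Appendix 2: Proofs of Theorems 3 and 4 and Corollary 1

We use the following maximal inequality [15, Corollary 5.1]. Let $\mathcal G$ be a pointwise measurable class of functions bounded by $M$, with second moments at most $\tau^2\le M^2$. Suppose that, for every finitely supported probability measure $Q$ and every $\epsilon\in(0,1]$, the class can be covered by $(a_0/\epsilon)^v$ balls of radius $\epsilon M$ in $L^2(Q)$, where $a_0\ge e$ and $v\ge1$. Then, for independent identically distributed $X_i$ and a universal constant $C$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(X_i)-\mathbb Eg(X_1)\Big|\le C\Big(\tau\sqrt{\frac{H}{n}}+\frac{MH}{n}\Big),\qquad H=v\log\frac{a_0M}{\tau}.\tag{10}$$

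### Proof of Theorem 3

All bounds below are uniform over $\theta\in\Theta_\rho$.

**Regularity.** The function $f_\theta$ is convex and $2\rho$-Lipschitz. Its Hessian is a positive semidefinite matrix-valued measure, whose trace has bounded mass on each fixed ball. Hence $g_\theta=\zeta(\|y\|^2-f_\theta)$ is bounded, compactly supported and Lipschitz, and its Hessian has bounded total variation. It follows that the second difference

$$g_\theta(\cdot+x)+g_\theta(\cdot-x)-2g_\theta$$

has $L^1$ norm at most $C\|x\|^2$ and supremum norm at most $C\|x\|$.

Let $\phi$ be the even Schwartz function with $\mathcal F\phi=\beta$, and let $\phi_t=t^{-d}\phi(\cdot/t)$. Integrating the second difference against $\phi_t/2$ gives

$$\|g_\theta*\phi_t-g_\theta\|_1\le Ct^2,\qquad\|g_\theta*\phi_t-g_\theta\|_\infty\le Ct.\tag{11}$$

The squared $L^2$ norm is thus at most $Ct^3$. Since $\beta(t\xi)=0$ for $\|\xi\|\ge2/t$, Plancherel's identity yields

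$$\int_{\|\xi\|\ge R}|\mathcal Fg_\theta|^2\le CR^{-3}\qquad(R>0).\tag{12}$$

**Bias.** For a uniform $q$-dimensional subspace $V$ and integrable $F$, polar coordinates give

$$c_{d,q}\,\mathbb E_V\int_VF(\xi)\|\xi\|^md\xi=\int_{\mathbb R^d}F(\xi)\,d\xi.\tag{13}$$

Let $x_i$ be the exact projection of $y_i$ onto $V_i$. By (13) and Fourier inversion,

$$\mathbb E\,\psi_\theta(V_i,x_i)=\int g_\theta*\phi_{2^{-J}}\,dP.$$

By (11) and the density bound, this differs from $\mathbb E_P\ell(y;\theta)$ by at most $C4^{-J}$.

Moreover, $\|\tilde x_i-x_i\|\le\sqrt q\,\rho^2/(2\Lambda)$, and $\psi_\theta$ is $C2^{J(d+1)}$-Lipschitz in $x$. Since $2^J\le2n$, replacing $\tilde x_i$ by $x_i$ changes $\hat L$ by at most $C/n$.

**Fluctuation.** Put $\beta_0=\beta$ and $\beta_j(\xi)=\beta(2^{-j}\xi)-\beta(2^{1-j}\xi)$ for $j\ge1$. Write $\psi_\theta=\sum_{j=0}^J\psi_{\theta,j}$, where $\psi_{\theta,j}$ uses the multiplier $\beta_j$ in (2). We need three bounds on each piece.

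First, given $V_i$, the density of $x_i$ is bounded by a constant. Plancherel's identity on $V_i$, followed by (13) and (12), gives

$$\mathbb E\,\psi_{\theta,j}(V_i,x_i)^2\le C\int_{\mathbb R^d}|\mathcal Fg_\theta|^2\beta_j^2\,\|\xi\|^md\xi\le C2^{j(m-3)}.$$

Second, the restriction of $\mathcal Fg_\theta$ to $V$ is the Fourier transform of $x\mapsto\int_{V^\perp}g_\theta(x+u)\,du$, which is $C$-Lipschitz. For $j\ge1$, the piece $\psi_{\theta,j}$ is a constant times the convolution of this function with $2^{j(m+q)}\Psi(2^j\cdot)$, where

$$\mathcal F\Psi(\xi)=\|\xi\|^m\big(\beta(\xi)-\beta(2\xi)\big)\quad\text{on }V.$$

The function $\Psi$ is Schwartz and has integral zero, so $\|\psi_{\theta,j}\|_\infty\le C2^{j(m-1)}$. For $j=0$, both of these bounds follow directly from (2).

Third, for each fixed $z_{1:\overline K}$, formula (2) shows that $\psi_{\theta,j}$ is $C2^{jd}$-Lipschitz in the centers, in supremum norm. The covering condition for (10) therefore holds with $v=\overline Kd$ and $H\le C(j+1)$.

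Summing (10) over $j$ and adding the bias gives

$$\mathbb E\sup_{\Theta_\rho}|\hat L-L_P|\le C\Big[4^{-J}+\frac1n+\sum_{j=0}^J\Big(\sqrt{\frac{(j+1)2^{j(m-3)}}{n}}+\frac{(j+1)2^{j(m-1)}}{n}\Big)\Big].$$

For $m\le3$ we have $2^J\asymp n^{1/4}$. The bound is then $O(n^{-1/2})$ if $m\le2$, and $O(n^{-1/2}(\log n)^{3/2})$ if $m=3$. For $m\ge4$, both sums are dominated by their last terms, and the choice of $J$ gives $O((\log n/n)^{2/(m+1)})$. Finally, $\mathcal E_P(\hat\theta)\le2\sup_{\Theta_\rho}|\hat L-L_P|$. □

### Proof of Corollary 1

Project the output onto $\Theta_{\rho_0}$, which does not increase $\mathcal L_n$. Draw the data from the distribution that Theorem 1 provides for this projected procedure, with $\rho=\rho_0$ and $B=B_0$. By (10),

$$\mathbb E\sup_{\Theta_{\rho_0}}|\mathcal L_n-L_P|\le Cn^{-1/2}.$$

Since $\alpha<1/2$, for large $n$ this supremum is at most $cn^{-\alpha}/4$ with probability at least $5/6$. The empirical excess loss is then at least $cn^{-\alpha}/2$ with probability at least $1/3$. By averaging, some fixed data set has the same property. □

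### Proof of Theorem 4

At a single component with identity covariance, the loss is $\|y-\mu\|^2+d\log(2\pi)$. We can therefore carry out steps 1–4 of Algorithm 1 with $q=1$. In step 5, use the mixture loss to define $g_\theta$, minimize over $\Theta$, and take the smallest $J$ with $2^{-J}\le n^{-1/4}$.

All derivatives of $g_\theta$ are now bounded uniformly over $\Theta$, and $g_\theta$ is Lipschitz in the continuous parameters. The bias argument gives an error $O(n^{-1/2})$. Since $\mathcal Fg_\theta$ decays faster than any power, $\|\psi_{\theta,j}\|_\infty\le C2^{-j}$. Apply (10) with $M=\tau=C2^{-j}$ and $H\le C(j+1)$. The sum over $j$ is $O(n^{-1/2})$, which proves the theorem. □
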